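# A Short Proof of the Strongly Polynomial and NC Bounds for Detecting Cycles in Periodic Graphs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Megiddo showed that, for every fixed $d$, one can decide in strongly polynomial time and in $\mathcal{NC}$ whether a digraph with edge weights in $\mathbb{Q}^d$ has a closed walk of total weight zero. We give a short, self-contained proof, including all four of their complexity bounds and the construction of the walk. The proof still uses parametric and multi-dimensional search, but it does not optimize over the parameters. It keeps a single list of negative cycles. After one recursive call, this list answers a comparison by convexity alone, and the same list supplies the zero-cycle.

## 1. Introduction

We study the following question about vector-weighted graphs.

**Problem 1.1** The input is a digraph $G=(V,E,f)$ with $n$ vertices, $m\ge 1$ edges and weights $f:E\to\mathbb{Q}^d$. Decide whether $G$ has a *zero-cycle*, that is, a nonempty closed walk whose weights add up to $0$.

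The problem goes back to the work of Karp, Miller and Winograd [11] on uniform recurrences. For integral weights it is equivalent to detecting a cycle in the periodic graph generated by $G$ (Iwano and Steiglitz [10]). The algorithms of [11] and of Kosaraju and Sullivan [12] solve sequences of linear programs. Strongly polynomial linear programming has recently been announced (see [13]), but that route is far longer and gives neither membership in $\mathcal{NC}$ nor the bounds below.

We reprove the main theorem of Cohen and Megiddo [5].

**Theorem 1.2** *Fix $d\ge1$. With unit-cost arithmetic, Problem 1.1 can be solved deterministically, and the edge multiplicities of a zero-cycle found if there is one, in*

i. *$O(\log^{2d}n+\log^d m)$ parallel time on $O(n^3+m)$ processors;*

ii. *$O(m(\log^{2d}n+\log^d m))$ sequential time, if $m=\Omega(n^3\log n)$;*

iii. *$O((n^3+m)\log^{2d}n)$ sequential time, if $m=O(n^3\log n)$ and $m=\Omega(n^2)$;*

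iv. *$O(n^3\log^{2(d-2)}n+nm\log^{2(d-1)}n)$ sequential time, if $m=O(n^2)$.*

*All numbers computed have polynomial length. For fixed $d$, the problem is solvable in strongly polynomial time and belongs to $\mathcal{NC}$.*

Throughout, let
$$L=\log^2 n+\log m,\qquad B=\min\{nm,\;n^3+m\}.$$
We prove the bounds
$$O(L^d)\ \text{ in parallel},\qquad O(BL^{d-1}+n^3L^{d-2})\ \text{ sequentially}. \tag{1}$$
The first is (i), and the second implies (ii)–(iv).

Several ingredients come from earlier work. Decomposing the graph along a vector that makes all cycles nonnegative is the approach of [5, 11]; Chatterjee and Velner [3] use a related recursion on the dimension. Parametric search is due to Megiddo [15]. So is multi-dimensional search [16], which was sharpened by Clarkson [4] and Dyer [8] and which we prove in full. Answering comparisons by recursion on hyperplanes is the method of [5] and of Norton, Plotkin and Tardos [17]; see also Toledo [19] and Agarwala and Fernández-Baca [1]. The closest precedents for Section 5 are [17, 19], which work with separation routines. As we recall, they also use violated inequalities to choose a side of a hyperplane that misses the feasible set.

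The methods of [1, 5, 17, 19] solve optimization problems, so they must also locate the optimum relative to a hyperplane that *meets* the feasible set. Our contribution is a proof of the whole theorem in which that task never arises.

Section 2 fixes notation and Section 3 explains the simplification. Section 4 reduces the theorem to a feasibility problem, which Section 5 solves. Section 6 bounds the running time, and Section 7 saves one logarithmic factor needed only for (iv). Section 8 comments on the constants.

## 2. Preliminaries

Loops and parallel edges are allowed, and a *cycle* is any nonempty closed walk. Logarithms in complexity bounds are taken to be at least 1, hidden constants may depend on $d$, and the parallel model is the CREW PRAM. We multiply the weights by the product of their denominators, and so assume that they are integral.

**Definition 2.1** For a walk $Q$, let $f(Q)$ be the sum of its edge vectors. For $\lambda\in\mathbb{R}^d$, the *$\lambda$-weight* of $Q$ is $\lambda^Tf(Q)$.

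i. $K$ is the set of all $\lambda$ for which no cycle has negative $\lambda$-weight.

ii. For a finite set $\mathcal C$ of cycles, $P(\mathcal C)=\{\lambda:\lambda^Tf(C)\ge0\text{ for all }C\in\mathcal C\}$. This is a convex cone containing $K$.

We use only textbook algorithms. A median of $s$ numbers can be found in $O(s)$ time [7]. Sorting [6] and prefix sums take $O(\log s)$ time on $s$ processors. For scalar weights, the Bellman–Ford algorithm [7] finds a negative cycle or else the distances from a source. It takes $O(B)$ time if we first keep just a lightest edge for each ordered pair of vertices.

**Remark 2.2** We also use two standard facts about polyhedra [18].

i. If $P(\mathcal C)=\{0\}$, then every vector is a nonnegative combination of at most $d$ linearly independent vectors $f(C)$, $C\in\mathcal C$ (Farkas and Carathéodory).

ii. A minimal face of a nonempty polyhedron is a flat, obtained by turning some inequalities into equations and dropping the others. So, given a flat $F$, we can find a point of $P(\mathcal C)\cap F$, or learn that there is none, by exhaustive search. For every set of at most $d$ inequalities, solve them as equations together with those of $F$, and check one solution against all the inequalities.

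## 3. An overview

The algorithm of [5] needs a vector in the relative interior of $K$, and finds it by maximizing a concave function. Each hyperplane query takes three recursive calls, in a problem generalized to lexicographic weights. Cone geometry bounds the depth of the decomposition. Weak approximations and balancing combinations are carried through the recursion to recover the zero-cycle.

Three observations replace all of this.

First, *any* nonzero vector of $K$ lets us delete a coordinate of the weights. The search can therefore stop at the first such vector it meets.

Second, suppose that the search of a hyperplane fails. Then the negative cycles found so far define a convex set that misses the hyperplane. This set lies on one side, and any one of its points shows which.

Third, if the entire search fails, then the cycles found generate $\mathbb{R}^d$ as a cone. They can therefore cancel the weight of a cycle through all the vertices.

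## 4. Detecting zero-cycles

In Problem 4.1 and Propositions 4.2–4.4, $G$ is strongly connected and has at least one edge, and $d\ge1$.

**Problem 4.1** Find either a nonzero $\lambda\in K$, or a set $\mathcal C$ of cycles with $P(\mathcal C)=\{0\}$.

**Proposition 4.2** *For fixed $d$, Problem 4.1 can be solved within the bounds (1), using $O(n^3+m)$ processors in the parallel case. The set $\mathcal C$ consists of $O(L^{d-1})$ cycles of at most $2n$ edges each.*

*Proof:* See Subsection 6.3. ∎

**Proposition 4.3** *If $P(\mathcal C)=\{0\}$, then $G$ has a zero-cycle.*

*Proof:* Let $Z$ be a cycle through all the vertices. Apply Remark 2.2(i) to $-f(Z)$ and clear denominators. This gives at most $d$ cycles $C_j\in\mathcal C$ and integers $a_0>0$, $a_j\ge0$ with
$$a_0f(Z)+\sum_j a_jf(C_j)=0.$$
Take $a_0$ copies of $Z$ and $a_j$ copies of each $C_j$. The resulting multigraph is connected, and each vertex has equal in-degree and out-degree. An Euler tour of it is a zero-cycle. ∎

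**Proposition 4.4** *Let $\lambda\in K$ with $\lambda_i\ne0$, and let $\pi(v)$ be the $\lambda$-distance to $v$ from a fixed vertex. Form $G'$ by keeping the edges $e=(u,v)$ with $\pi(u)+\lambda^Tf(e)=\pi(v)$ and deleting coordinate $i$ of their weights. Then $G$ and $G'$ have the same zero-cycles.*

*Proof:* The numbers $\pi(u)+\lambda^Tf(e)-\pi(v)$ are nonnegative, and their sum around a cycle $C$ is $\lambda^Tf(C)$. Hence $C$ lies in $G'$ exactly when $\lambda^Tf(C)=0$. Since $\lambda_i\neq0$, we have $f(C)=0$ exactly when $\lambda^Tf(C)=0$ and all coordinates of $f(C)$ other than the $i$th vanish. ∎

**Algorithm 4.5** [zero-cycle detection] Do the following for every strongly connected component that has an edge.

i. If $d=0$, output any cycle. Otherwise, solve Problem 4.1.

ii. If the result is a set $\mathcal C$, output the zero-cycle of Proposition 4.3.

iii. If the result is a vector $\lambda$, recurse on the graph $G'$ of Proposition 4.4, whose weights have dimension $d-1$.

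If no branch outputs a cycle, report that there is no zero-cycle.

*Proof of Theorem 1.2:* Correctness follows from Propositions 4.3 and 4.4 by induction on $d$.

Apart from Problem 4.1, the algorithm computes components, the distances $\pi$, the cycle $Z$ (join consecutive vertices by paths), and the $a_j$ (try all sets of at most $d$ members of $\mathcal C$). These steps take $O(B)$ sequential time. They take $O(L)$ parallel time by the repeated squaring described in Proposition 6.3.

There are at most $d+1$ levels of recursion, and the components at one level are vertex-disjoint. Their values of $n^3$, $m$ and $B$ therefore sum to at most the corresponding values for $G$. Proposition 4.2 now gives (1). The lengths of the numbers are bounded in Remark 6.4. ∎

## 5. Algorithm for finding a nonzero vector in K

**Definition 5.1** A *test* is a deterministic algorithm that knows $G$ but sees a vector $\lambda$ only through *queries*. In a query it names a linear form $h$ and is told whether $h(\lambda)$ is negative, zero or positive. For every $\lambda$, the test must either output a cycle of negative $\lambda$-weight or declare correctly that $\lambda\in K$.

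For example, Bellman–Ford is a test, since comparing the $\lambda$-weights of two walks is a query.

Fix a test. The following procedure takes a nonempty flat $F\subseteq\mathbb{R}^d$. All calls share one set $\mathcal C$ of cycles, initially empty, and $P$ always denotes the current cone $P(\mathcal C)$. To *halt* means to end all the calls at once.

**Algorithm 5.2** [Clear$(F)$]

**Step 1.** If $F$ is a single point $\lambda$, look for a cycle of negative $\lambda$-weight directly. If there is one, add it to $\mathcal C$ and return. Otherwise halt with output $\lambda$.

**Step 2.** Run the test, handling each query $h$ as follows.

i. If $h$ is not constant on $F$, call Clear$(F\cap\{h=0\})$.

ii. If $P\cap F$ is now empty, return. Otherwise pick any $z\in P\cap F$ and answer with the sign of $h(z)$.

**Step 3.** If the test outputs a cycle, add it to $\mathcal C$ and return. Otherwise halt with any point of $P\cap F$ as output, or return if there is no such point.

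**Proposition 5.3** *Clear$(F)$ either halts with a point of $K\cap F$, or returns with $P\cap F=\emptyset$. At every moment, the answers it has given to the test are the true answers for some vector.*

*Proof:* We use induction on $\dim F$. The claim is clear for a point.

Consider a query $h$ after Step 2(i). Either $h$ is constant on $F$ or, by induction, $h$ has no zero in $P\cap F$. Since $P\cap F$ is convex, in both cases $h$ has the same sign throughout $P\cap F$. The cone $P$ only shrinks. Hence *all answers given so far are true for every $\lambda$ in the current set $P\cap F$.*

In particular, they are true for the latest point $z$, so the test runs as on an actual input and terminates. Its output is correct for every $\lambda\in P\cap F$. If the output is a cycle, that cycle is negative throughout $P\cap F$, and adding it to $\mathcal C$ makes $P\cap F$ empty. Otherwise $P\cap F\subseteq K$. ∎

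**Corollary 5.4** *Calling Clear in turn on the $2d$ hyperplanes $\lambda_i=\pm1$ solves Problem 4.1.*

*Proof:* If a call halts, its output is a nonzero vector of $K$. Otherwise the cone $P$ misses all $2d$ hyperplanes, so $P=\{0\}$. ∎

With Bellman–Ford as the test, this already takes a number of operations polynomial in $n$ and $m$ for fixed $d$. To obtain (1), we need a test with few queries.

## 6. A test with few queries

### 6.1. Multi-dimensional search

The following argument is Megiddo's [16], with the repetition introduced by Clarkson [4] and Dyer [8].

**Proposition 6.1** *Given a list of $s$ linear forms in $r\le d$ variables, at most $9^{r-1}$ queries suffice to find the signs of at least $s/3$ of them at an unknown point. The other work takes $O(s)$ sequential time, or $O(\log s)$ time on $s$ processors.*

*Proof:* If $r=1$, query the variable. Otherwise let $x,y$ be two of the variables. Divide each form that involves $y$ by its $y$-coefficient, and let $\mu$ be a median of the $x$-coefficients of these normalized forms. Match the lower half with the upper half. If their number is odd, leave out one form with $x$-coefficient $\mu$.

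For each pair $g,h$, put
$$u=g-h,\qquad v=\theta g+(1-\theta)h,$$
where $\theta\in[0,1]$ is chosen so that $v$ has $x$-coefficient $\mu$. Then
$$g=v+(1-\theta)u,\qquad h=v+(-\theta)u.$$
In at least one of these sums the two terms do not have opposite signs. So the signs of $u$ and $v$ determine the sign of $g$ or of $h$.

Regard each pair as a group, and each unmatched form $g$ as a group by itself. For the latter, put $(u,v)=(g,0)$ if $g$ does not involve $y$, and $(u,v)=(0,g)$ otherwise. There are at least $s/2$ groups, and in each the signs of $u$ and $v$ give the sign of a member.

No $u$ involves $y$, and every $v$ involves $x$ and $y$ only through $y+\mu x$. Each of the two families thus consists of forms in $r-1$ variables. Apply the induction hypothesis four times to the $u$'s, each time to those whose signs are still unknown. Apply it five times in the same way to the $v$'s of the groups whose $u$ is settled. Both signs are then known for a fraction of the groups that is at least
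$$\bigl(1-(2/3)^4\bigr)\bigl(1-(2/3)^5\bigr)>2/3 .$$
This settles at least $s/3$ forms. The work consists of a bounded number of median computations and passes over lists. ∎

**Corollary 6.2** *Given nonempty lists of linear forms, of total length $s$, we can find in every list the first form of least value at $\lambda$ with $O(\log s)$ queries in all. The other work takes $O(s)$ sequential time, or $O(\log^2s)$ time on $s$ processors.*

*Proof:* Set aside the lists of length one, and pair up the entries within each remaining list. If $t$ entries remain, there are at least $t/3$ pairs. Apply Proposition 6.1 to their differences. From each settled pair discard the larger entry, or the later one in case of a tie. This removes at least $t/9$ entries. Repeating gives $O(\log s)$ rounds of geometrically decreasing size. ∎

### 6.2. Repeated squaring

**Proposition 6.3** *There is a test that makes $O(L)$ queries and outputs cycles of at most $2n$ edges. It takes $O(n^3\log n+m)$ sequential time, or $O(L^2)$ time on $O(n^3+m)$ processors. If $\lambda$ is given explicitly, its parallel time is $O(L)$.*

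*Proof:* Let $W_0(u,v)$ be a lightest walk from $u$ to $v$ with at most one edge, allowing the empty walk. Let $W_{j+1}(u,v)$ be a lightest concatenation $W_j(u,x)W_j(x,v)$ over $x\in V$. Walks that do not exist are omitted. Each walk is stored as its vector and pointers to its two parts.

By induction, $W_j(u,v)$ is a lightest walk with at most $2^j$ edges. Stop at the first $j$ with $2^j\ge n$. If there is a negative cycle, there is a simple one. So a negative cycle exists exactly when the lightest of the walks $W_j(u,u)$ is negative. If none exists, the table gives all distances and all reachable pairs.

We use Corollary 6.2 once with $s\le m+n$ and $O(\log n)$ times with $s\le n^3$, and make one final query. For explicit $\lambda$, each batch of minima takes only $O(\log s)$ parallel time. ∎

### 6.3. Complexity

*Proof of Proposition 4.2:* Use Corollary 5.4 with a test that makes $O(L)$ queries. Each call of Clear makes $O(L)$ recursive calls, on flats of dimension one less. Hence there are $O(L^{d-1})$ calls on points and $O(L^{d-2})$ other calls (none if $d=1$). Each call itself adds at most one cycle, so $|\mathcal C|=O(L^{d-1})$.

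A call on a point takes $O(B)$ sequential time by Bellman–Ford, or $O(L)$ parallel time by Proposition 6.3.

Any other call runs the test once and looks for a point of $P\cap F$ at most $O(L)$ times. Each such search, by Remark 2.2(ii), takes $L^{O(1)}$ operations and $O(\log L)$ parallel time. Note that $L^{O(1)}=O(n+m)$. Excluding its recursive calls, the call therefore takes $O(L^2)$ parallel time. The total parallel time is $O(L^d)$.

Sequentially, such a call takes $O(n^3\log n+m)$ time with the test of Proposition 6.3, which suffices for bounds (ii) and (iii). It takes $O(n^3+m)$ time with the test of Proposition 7.1 below. Since $m\le B$, the latter gives (1). ∎

**Remark 6.4** Every walk vector that we use is a sum of $O(n^2)$ input vectors. Each coefficient of a query is an arithmetic expression of bounded size in the entries of such vectors. This is because the recursion in Proposition 6.1 has depth less than $d$, and a median is one of the given numbers. Every computed point, and every tuple $(a_j)$, solves a linear system of bounded size with coefficients of these kinds. The points $z$ of Step 2 are used only to obtain signs, so lengths do not accumulate from one query to the next.

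Keep these numbers as unreduced fractions, and scale $\lambda$ by a positive integer to make it integral before computing shortest paths. All arithmetic then consists of additions, subtractions, multiplications and comparisons of integers of polynomial length. These operations are in $\mathcal{NC}$. This proves the last assertions of Theorem 1.2.

## 7. Saving a logarithmic factor

With repeated squaring, the first term of (iv) would be $n^3\log^{2d-3}n$ for $d\ge2$. The recurrence displayed in the proof of [5, Theorem 10.15] also gives this term. To obtain (iv) as stated, we let the squaring use fewer intermediate vertices as the walks get longer.

Choosing a small layer of intermediate vertices is a familiar device; see Alon, Galil and Margalit [2]. Han, Pan and Reif [9] and Lifshitz [14] give other ways to reduce the work of repeated squaring, and the latter also keeps a tree for each source.

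**Proposition 7.1** *For strongly connected $G$ there is a test that makes $O(L)$ queries, takes $O(n^3+m)$ sequential time, and outputs cycles of at most $2n$ edges.*

*Proof:* Write $w$ for $\lambda$-weight. Weights are stored as linear forms, and all minima are found by Corollary 6.2. Keep only a lightest edge for each ordered pair of vertices. If the lightest loop is negative, output it.

For every vertex $u$ we maintain a spanning out-tree $T_u$ rooted at $u$. Let $t_u(v)$ be the weight of its path to $v$. The invariant is
$$t_u(v)\le w(Q)\quad\text{for every walk $Q$ from $u$ to $v$ with at most $k$ edges.}\tag{2}$$
Breadth-first trees satisfy (2) for $k=1$. Once $k\ge n$, taking $v=u$ shows that $\lambda\in K$. While $k<n$, the following stage either finds a negative cycle or raises $k$ to $k+\lceil k/2\rceil$. It is performed for all $u$ together.

*New distances.* Classify the vertices by their depth in $T_u$ modulo $\lfloor k/2\rfloor+1$. Let $S_u$ consist of $u$, listed first, and a smallest class. Then $|S_u|\le1+2n/k$, and every vertex has an ancestor in $S_u$, possibly itself, at most $\lfloor k/2\rfloor$ edges above it. Compute
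$$D_u(v)=\min_{x\in S_u}\bigl(t_u(x)+t_x(v)\bigr),$$
and let $x(v)$ be the first minimizer.

Let $Q$ be a walk from $u$ to $v$ with at most $k+\lceil k/2\rceil$ edges. Split it at a vertex $y$ into $Q_1$, with at most $k$ edges, and $Q_2$, with at most $\lceil k/2\rceil$ edges. Let $x\in S_u$ be an ancestor of $y$ as above. The tree path from $x$ to $y$, followed by $Q_2$, has at most $k$ edges. Two uses of (2) give
$$D_u(v)\le t_u(x)+t_x(v)\le t_u(y)+w(Q_2)\le w(Q).\tag{3}$$
If $\min_uD_u(u)<0$, output the corresponding cycle. Otherwise $D_u(u)=0$ for all $u$.

*New trees.* For $v\ne u$ we have $x(v)\ne v$, since $x=u$ gives the same sum as $x=v$ and comes first. Let $p(v)$ be the parent of $v$ in $T_{x(v)}$. Using $x(v)$ as a candidate for $p(v)$ gives
$$D_u(p(v))+w(p(v),v)\le D_u(v).\tag{4}$$
If equality holds, then $x(p(v))$ comes no later than $x(v)$ in $S_u$.

Suppose the edges $(p(v),v)$ contain a simple cycle. By (4), its weight is at most zero. If it were zero, equality would hold all around the cycle. Then $x(\cdot)$ would be constant on the cycle, which would thus lie in a single tree. So the cycle is negative, and we output it.

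Otherwise these edges form a spanning out-tree rooted at $u$. By (4), its path to $v$ weighs at most $D_u(v)$. By (3), the new trees satisfy (2) with the larger $k$.

The initialization takes $O(n^3+m)$ time and $O(\log m)$ queries. A stage takes $O(n^3/k)$ time and $O(\log n)$ queries. Since $k$ grows by a factor of at least $3/2$ in each stage, the bounds follow. ∎

## 8. Discussion

We have treated $d$ as a constant, but the dependence of the number of calls on $d$ is easy to read off. On a flat of dimension $k$, the test may write its forms in $k+1$ coordinates of the linear span of the flat. It then makes at most $c\,9^kL$ queries, with $c$ an absolute constant. Multiplying over $k=1,\dots,d-1$ gives at most $3^{d^2+O(d)}L^{d-1}$ calls of Clear. The leading exponent agrees with the constant quoted in [5]. We have not tracked the dependence on $d$ of the work within a call.
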